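\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem*{StOne}{Statement 1}
\newtheorem*{StTwo}{Statement 2}
\newtheorem{Rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sz}{\|I\|}

\title{Nearly Tight Time--Accuracy Bounds for Line Segment Inspection\\ with Limited-Range Drones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $k$ drones of limited range must inspect $n$ collinear segments from a common base, with minimum makespan. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura showed that this problem is NP-hard for two drones and gave constant-factor approximations. We strengthen their hardness theorem to lower bounds on the time needed for a $(1+\eps)$-approximation, and we give algorithms that nearly meet these bounds without exceeding the range. The times below omit factors polynomial in the input length and in the minimum number of tours. For two drones, time $\eps^{-1}\log^{O(1)}(1/\eps)$ suffices, and the exponent $1$ is optimal under the Strong Exponential Time Hypothesis. When $k$ is part of the input, approximation within $1+n^{-\delta}$ is NP-hard for every $\delta>0$, even with polynomially bounded integer data. In that case time $2^{O(\eps^{-1/3}\log^{5/3}(1/\eps))}$ suffices, and the exponent $1/3$ is optimal under the Exponential Time Hypothesis.
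\end{abstract}

\section{Introduction}

Pipelines, power lines and the receiver tubes of solar plants are laid out in long straight rows, and camera drones are a convenient way to inspect them. One battery rarely lasts for a whole row, so each drone flies several tours from a base station. The inspection ends when the busiest drone lands for the last time. A planner must therefore decide both where to cut the row into tours and how to share the tours among the drones.

For one drone, Bereg et al.~\cite{Bereg} solved this problem in time polynomial in the numbers of segments and tours. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura~\cite{DHKV} studied the version with $k$ drones, the \emph{$k$-Min-Makespan problem}. Their main theorem states that it is strongly NP-hard for $k=2$, in the sense for rational data used by Wojtczak~\cite{Woj}. They also distribute the optimal one-drone tours greedily, which for two drones gives an instance-dependent factor between $1$ and $2$. We know of no stronger results on the problem. They leave open whether it has an approximation scheme, and also whether it is hard to approximate at all.

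In this paper we answer both questions. Let $\sz$ be the bit length of the rational input plus the minimum number of tours in a solution. The table gives the time for a $(1+\eps)$-approximation, up to a factor $\poly(\sz)$. Here $\delta>0$ is arbitrary, and ETH and SETH denote the Exponential Time Hypothesis and its strong form.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Drones & Achieved & Impossible (Theorem~\ref{thm:main})\\
\hline
$k=2$ & $\eps^{-1}\log^{O(1)}(1/\eps)$ (Theorem~\ref{thm:two}) & $\eps^{-1+\delta}$, under SETH\\
$k$ as a parameter & $(\sz/\eps)^{O(k)}$ (Theorem~\ref{thm:fixed}) & $(\sz/\eps)^{o(k)}$, under ETH\\
$k$ arbitrary & $2^{O(\eps^{-1/3}\log^{5/3}(1/\eps))}$ (Theorem~\ref{thm:many}) & $2^{O(\eps^{-1/3+\delta})}$, under ETH\\
\hline
\end{tabular}
\end{center}

For arbitrary $k$, the best relative error attainable in time $\poly(\sz)$ is thereby located: $(\log n)^{-3+\delta}$ is possible, and $(\log n)^{-3-\delta}$ is not unless ETH fails. For two drones we also show that, under ETH, an exact solution cannot be found in time $2^{o(n)}$, even if all numerators and denominators are polynomially bounded.

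The exponent $1/3$ comes from the geometry. Let the range be $1$ and let the shortest trip to the line and back have length $1-\sigma$. At accuracy $\eps$ there are about $\sigma/\eps$ different tour lengths. We prove that only about $\sigma^{-1/2}$ tours need an individually chosen length, up to a logarithmic factor. The smaller of these two quantities governs the running time, and they agree at $\eps^{-1/3}$.

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:prob} fixes the model. The lower bounds are in Section~\ref{sec:hard} and the algorithms in Section~\ref{sec:alg}. Section~\ref{sec:con} lists open questions.

\section{Related Work}\label{sec:rw}

Arc routing with drones, where a vehicle may join and leave a line at any point, was studied by Campbell et al.~\cite{Camp}. Corber\'an, Plana and Sanchis~\cite{Corb} consider a min-max version with several flights per drone. These works treat planar instances by mathematical programming and heuristics. The closest works to ours are \cite{Bereg,DHKV}. From \cite{DHKV} we take the plan of reducing from balanced partition, with one isolated segment for each number. Our placement of the segments is different, and the quantitative bounds depend on it. The sweep in Section~\ref{sec:alg} adapts the greedy covering of \cite{Bereg} to tours of unequal length.

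Once the tours are fixed, what remains is makespan scheduling on identical machines. We use the standard tools for that problem: dynamic programming over loads~\cite{Sahni} and rounding~\cite{HS}. It has a scheme whose dependence on $\eps$ is $2^{\eps^{-1}\log^{O(1)}(1/\eps)}$~\cite{JKV}, and Chen, Jansen and Zhang~\cite{CJZ} proved that the exponent $1$ is optimal under ETH. Thus the inspection problem, which includes the choice of the tours, has the smaller exponent.

Lemma~\ref{lem:small} below is a variant of the reduction in \cite{CJZ}. We prove it in full because we need groups of one fixed size. The proof uses the sum-of-squares idea of Behrend~\cite{Beh}, which also appears in \cite{ABHS}. Encoding equations by reciprocals of primes, as in Lemma~\ref{lem:rat}, is due to Wojtczak~\cite{Woj}.

We use three known lower bounds.
\begin{itemize}
\item[(H1)] Under ETH, 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$~\cite{IPZ}.
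\item[(H2)] Under SETH, Subset Sum with $p$ integers and target $t$ cannot be solved in time $2^{o(p)}t^{1-\delta}$ for any $\delta>0$~\cite{ABHS}.
\item[(H3)] Under ETH, Bin Packing with $p$ integer items and $k$ bins of capacity $t$ cannot be solved in time $2^{o(p)}t^{o(k)}$~\cite[Theorem 1.1]{BDW}.
\end{itemize}

\section{Problem Statement}\label{sec:prob}

Let $\alpha$ be a union of $n$ disjoint closed segments of positive length on the $x$-axis. The base is $B=(0,h)$ with $h>0$, and the range is $L$. All these data are rational. Put $d(x)=\sqrt{x^2+h^2}$. For $x\le y$, the \emph{tour} $[x,y]$ flies from $B$ to $x$, along the axis to $y$, and back to $B$. Its length is
\[
\ell(x,y)=v(x)+u(y),\qquad\text{where } u(x)=d(x)+x \text{ and } v(x)=d(x)-x .
\]
The \emph{load} of a drone is the total length of its tours.

\begin{Problem}[$k$-Min-Makespan \cite{DHKV}]
Assign tours of length at most $L$ to $k$ drones so that the tours cover $\alpha$ and the largest load, the makespan, is as small as possible.
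\end{Problem}

We consider only feasible instances, and write $\OPT$ for the optimal makespan. Let $m$ be the least number of tours of length at most $L$ that cover $\alpha$. Every solution lists at least $m$ tours, so, as in \cite{Bereg,DHKV}, running times may depend on $m$. Recall that $\sz$ is the input length plus $m$. All our hard instances have $m\le n$. A \emph{scheme} takes an instance and $\eps>0$ and returns a solution of makespan at most $(1+\eps)\OPT$.

The function $u$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $v=h^2/u$ is decreasing. Both are $2$-Lipschitz, and $u+v=2d\ge 2h$. Hence shrinking a tour shortens it, and
\begin{equation}\label{eq:basic}
2d(z)\le \ell(x,y)\le 2d(z)+2(y-x)\qquad\text{for } z\in[x,y].
\end{equation}
Two tours can be \emph{merged} into the tour over their convex hull. Its length is smaller than the sum of their lengths, since it consists of two of the four positive terms of that sum.

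\begin{Rem}\label{rem:red}
Every tour has length at least $2h$, so solutions of bounded makespan have boundedly many tours. By compactness there is an optimal solution of minimum total length among the optimal ones. We call it \emph{reduced}. In a reduced solution any two tours of one drone have total length greater than $L$, since otherwise they could be merged. Pairing up the tours shows that each drone flies at most $2\,\OPT/L+1$ of them.
\end{Rem}

\section{NP-Hardness and Lower Bounds}\label{sec:hard}

We first prepare hard instances of a partition problem, and then turn them into sets of segments.

\subsection{The Balanced Partition Problem}

\begin{Problem}[Balanced partition]
Given integers $k,c$ and a list $S$ of $N=ck$ rationals $s_1,\dots,s_N\in[0,1]$, divide $S$ into $k$ groups of $c$ numbers so that the largest group sum is minimum.
\end{Problem}

We denote this minimum by $\mu$, and call $S$ \emph{perfect} if all group sums can be made equal. An optimal partition shows whether $S$ is perfect.

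Both reductions below start from the following standard form of a 3-SAT formula with $M$ clauses. Replace each clause $a\vee b\vee c$ by the equations
\[
\bar a+p+q=1,\qquad b+q+r=1,\qquad \bar c+r+s=1
\]
with four new $0/1$ variables. These can be satisfied exactly when the clause is true. Then replace each variable that has $g$ occurrences by unknowns $\xi_1,\dots,\xi_{2g}$ with $\xi_t+\xi_{t+1}=1$ for $t<2g$. Its $i$-th occurrence becomes $\xi_{2i-1}$ if positive and $\xi_{2i}$ if negated. The result is a system
\begin{equation}\label{eq:sys}
\sum_{j\in E_i}\xi_j=1\quad(i=1,\dots,M'),\qquad \xi_j\in\{0,1\},
\end{equation}
of size $O(M)$ that is solvable if and only if the formula is satisfiable. Each $E_i$ has two or three elements, and each unknown occurs in one, two or three equations.

\begin{lemma}\label{lem:rat}
From a formula with $M$ clauses one can compute in polynomial time a list $S$ with $k=2$, $N=O(M)$ and denominators $M^{O(1)}$ that is perfect if and only if the formula is satisfiable.
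\end{lemma}

\begin{proof}
Let $p_1,q_1,\dots,p_{M'},q_{M'}$ be the first $2M'$ primes that are at least $5$, and put $q_{M'+1}=q_1$. For each unknown $j$ and each equation $i$ of \eqref{eq:sys}, set
\[
a_j=\sum_{i:\,j\in E_i}\frac1{p_i},\qquad
b_i=\frac{|E_i|-2}{p_i}+\frac1{q_i}-\frac1{q_{i+1}} .
\]
Consider a sum $\sum\chi_ja_j+\sum\psi_ib_i$ with signs $\chi_j,\psi_i=\pm1$. The reciprocal of each prime has an integer coefficient of absolute value at most $4$. Clearing denominators and reducing modulo each prime shows that the sum vanishes only if every coefficient does.

The coefficients of the $1/q_i$ vanish when all $\psi_i$ agree, and by symmetry we may take $\psi_i=1$. The coefficient of $1/p_i$ then vanishes when exactly one $j\in E_i$ has $\chi_j=1$. So some signed sum vanishes if and only if \eqref{eq:sys} is solvable. Let $S$ consist of the numbers $|a_j|$ and $|b_i|$ and equally many zeros. The zeros can be used to equalize the sizes of the two groups.
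\end{proof}

\begin{lemma}\label{lem:small}
Fix an integer $D\ge1$. From a formula with $M$ clauses one can compute in polynomial time an integer $A=O(M^{1+4/D})$ and a list $S$ of multiples of $1/A$, with $c=5$ and $N=O(M)$, that is perfect if and only if the formula is satisfiable. The implied constants depend on $D$.
\end{lemma}

\begin{proof}
\emph{An orientation problem.} Take two copies of the incidence graph of \eqref{eq:sys}. Prescribe in-degree $1$ for equation $i$ in the first copy, and in-degree $|E_i|-1$ in the second. Call the vertices of the unknowns \emph{switches}. The edges at a switch must all point in or all point out. Valid orientations of the first copy correspond to solutions of \eqref{eq:sys}, and their reversals are valid in the second copy.

\emph{Positions.} The graph has maximum degree $3$, so its edges can be properly coloured with five colours greedily. Give its vertices distinct positions in $Z=\{0,\dots,R-1\}^D$, where $R=O(M^{1/D})$. Exchanging the ends of the edges of one colour defines a permutation $\pi$ of $Z$.

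Every permutation $\pi$ of $Z$ is a product of $2D-1$ permutations, the $t$-th of which changes only coordinate $j_t$, where $(j_t)=(1,\dots,D,\dots,1)$~\cite{Benes}. The factors can be found in polynomial time. Indeed, for each $z$ join the line in direction $1$ through $z$ to the one through $\pi(z)$. Colour the edges of this $R$-regular bipartite multigraph properly with $R$ colours, use the colour as the intermediate first coordinate, and recurse.

Replace each edge $ab$ by a path $f_1,\dots,f_{2D}$ of edges from $a$ to $b$, and prescribe in-degree $1$ at the new vertices. The valid orientations are in effect unchanged. The \emph{type} of $f_t$ is the pair formed by the colour of $ab$ and $t$. Its \emph{position} is the image of the position of $a$ under the first $t-1$ factors for that colour. Thus $f_1$ and $f_{2D}$ have the positions of $a$ and $b$, and an edge is determined by its type and position.

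\emph{Labels.} The label $\lambda(f_t)$ of an edge at position $z$ is the integer vector that consists of
\begin{itemize}
\item the unit vector of its type;
\item the vector $z$ and the number $|z|^2$;
\item two last entries, with $z_{j_t}$ in place $t\bmod2$ and $0$ in the other (both are $0$ if $t=2D$).
\end{itemize}
Let $\Lambda_a$ be the sum of the labels of the edges at a vertex $a$. We claim that no other multiset of edges has label sum $\Lambda_a$.

The edges at $a$ have distinct types, so such a multiset has one edge of each of these types and no others. The sums of $z$ and $|z|^2$ determine the mean of its positions and the sum of their squared distances from the mean. If $a$ is an old vertex, the latter is $0$, and all the positions equal that of $a$.

Otherwise $a$ lies between edges $f_t,f_{t+1}$ with positions $z,z'$. Let $y,y'$ be the corresponding positions in the multiset, and let $j=j_t$. Then $y+y'=z+z'$ and $|y-y'|=|z-z'|$. The last entries give $y_j=z_j$, and hence $y'_j=z'_j$. As $z-z'$ vanishes outside coordinate $j$, the equality of norms forces $y-y'=z-z'$. So $y=z$ and $y'=z'$, which proves the claim.

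\emph{Items.} Let $k$ be the number of vertices of the subdivided graph, and let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$. Create the following vectors:
\begin{itemize}
\item for each edge $f$, two \emph{tokens} $(\lambda(f),0,0,0)$ and $(\lambda(f),1,0,0)$;
\item for each vertex $a$ of prescribed in-degree $\beta$, an \emph{anchor} $(-\Lambda_a,-\beta,0,1)$;
\item for each switch $a$ of degree $g$, an anchor $(-\Lambda_a,0,-e_g,1)$ and a \emph{filler}, which is $(0,0,e_g,0)$ in the first copy and $(0,-g,e_g,0)$ in the second;
\item zero vectors, to bring the total number to $5k$.
\end{itemize}
They add up to $k\tau$, where $\tau=(0,0,0,1)$. For the second component, note that the number of edges equals the sum of the prescribed in-degrees plus the sum of the degrees of the switches in one copy.

Suppose the vectors are divided into groups of five, each with sum $\tau$. Every group has exactly one anchor, say that of $a$. By the claim, its tokens are one for each edge at $a$. It has one filler, of the right degree, if $a$ is a switch, and none otherwise. Direct each edge towards the end whose group has the token with second component $1$. The second components of the group sums show that this orientation is valid.

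Conversely, orient the first copy by a solution of \eqref{eq:sys} and the second by its reversal, and distribute the tokens accordingly. The two copies of a switch of degree $g$ have in-degrees $0$ and $g$ in some order, so they can share their two fillers. Complete the groups with zero vectors. Every group then has sum $\tau$.

\emph{Numbers.} Let $b_i\ge1$ be an integer bound on the absolute values of the $i$-th entries of the vectors. Apply the linear map $x\mapsto\sum_i x_i\prod_{j<i}(6b_j+1)$. If $x$ is a sum of five vectors minus $\tau$, then $|x_i|\le6b_i$, so $x$ maps to $0$ only if $x=0$. Among the $b_i$, there are $D+2$ of order $R$, one of order $R^2$, and $O(1)$ of constant size. So the images have absolute value $O(R^{D+4})=O(M^{1+4/D})$. Add a common integer to make them nonnegative, and divide by an integer upper bound $A$. All groups have five members, so this preserves equality of group sums.
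\end{proof}

\subsection{The construction}

Let $S$ be an instance of balanced partition.
\begin{itemize}
\item \emph{Step 1.} Set $h=56N^2$ and $L=2h+3$.
\item \emph{Step 2.} For $i=1,\dots,N$, define $x_i$ and $y_i$ by
\[
v(x_i)=h-7i,\qquad u(y_i)=h+7i+2+s_i .
\]
Let $\alpha_S$ be the instance with $k$ drones and segments $[x_i,y_i]$.
\end{itemize}
Since $x=(u(x)-v(x))/2$ and $uv=h^2$, the points $x_i,y_i$ are rational. Their numerators and denominators are polynomial in $N$ and the denominator of $s_i$.

If all $s_i$ are multiples of $1/A$, two more steps give an integer instance with any number $n\ge N$ of segments.
\begin{itemize}
\item \emph{Step 3.} Let $Q=8cA$. Shrink each segment by moving its endpoints inwards to the nearest multiples of $1/Q$.
\item \emph{Step 4.} Let $j=n-N+1$. Divide the first segment into $2j-1$ equal parts and keep the odd-numbered ones. Multiply all data, including $h$ and $L$, by $(2j-1)Q$. Call the result $\alpha_{S,n}$.
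\end{itemize}
The endpoints, height and range of $\alpha_{S,n}$ are integers of size $O(ncAN^2)$.

\subsection{Main Theorem}

The theorem rests on two properties of the construction, which we prove in Section~\ref{sec:st}.

\begin{StOne}
The instance $\alpha_S$ has $n=m=N$. In every optimal solution, the sets of segments visited by the drones form an optimal balanced partition of $S$.
\end{StOne}

\begin{StTwo}
The instance $\alpha_{S,n}$ has $m=N$. Every solution of makespan at most $(1+\eps_0)\OPT$, where
\[
\eps_0=\frac1{500\,cAN^2},
\]
yields an optimal balanced partition of $S$ in the same way.
\end{StTwo}

\begin{theorem}\label{thm:main}
Let $0<\delta<1/3$. The following hold for the $k$-Min-Makespan problem, already on instances with $m\le n$.
\begin{itemize}
\item[a)] Let $k=2$, and let all numerators and denominators be bounded by a polynomial in $n$. The problem is NP-hard, and under ETH it cannot be solved in time $2^{o(n)}$.
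\item[b)] Let $k=2$, with integer data. Under SETH, no scheme runs in time $\eps^{-1+\delta}\poly(\sz)$.
\item[c)] With integer data, and under ETH, no scheme runs in time $(\sz/\eps)^{o(k)}$.
\item[d)] Let $k$ be part of the input, and let all data be integers bounded by a polynomial in $n$. Approximation within $1+n^{-\delta}$ is NP-hard. Under ETH, no scheme runs in time $2^{O(\eps^{-1/3+\delta})}\poly(\sz)$, and no polynomial-time algorithm has factor $1+(\log n)^{-3-\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Apply Statement 1 to the list of Lemma~\ref{lem:rat}. Here $n=\Theta(M)$, so (H1) gives the time bound.

b) Take a Subset Sum instance with $p$ positive integers of total $\Sigma$ and target $t$. We may assume that each integer is at most $t$ and that $t\le\Sigma$. Append $\Sigma+t$, $2\Sigma-t$ and $p+2$ zeros, and divide by $A=2\Sigma\le2pt$. For $k=2$, this list is perfect exactly when some subset has sum $t$. Moreover $1/\eps_0=O(p^4t)$. By Statement 2, running the scheme on $\alpha_{S,N}$ solves Subset Sum in time $t^{1-\delta}\poly(p,\log t)$, contrary to (H2).

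c) Given $p$ items of size at most $t$, append $(k-1)p$ zeros, divide by $A=t$, and put $c=p$. The items fit into $k$ bins if and only if $\mu\le1$. Now $1/\eps_0=O(k^2p^3t)$, so the scheme decides this in time $(kpt)^{o(k)}$, contrary to (H3).

d) Use Lemma~\ref{lem:small} with $D>4/\delta$. Then $1/\eps_0=O(M^{\rho})$, where $\rho=3+4/D<3+\delta$. By Statement 2, a $(1+\eps_0)$-approximation for $\alpha_{S,n}$ decides the formula. We choose $n$ in three ways.

For NP-hardness, take $n\ge N$ polynomial in $M$ with $n^{-\delta}\le\eps_0$. For schemes, take $n=N$. As $\rho(1/3-\delta)<1$, the scheme would run in time $2^{o(M)}$. For the last claim, take $n=2^{\lceil M^\gamma\rceil}$ with $\rho/(3+\delta)<\gamma<1$. Then $(\log n)^{-3-\delta}\le\eps_0$ for large $M$, while $\poly(n)=2^{o(M)}$. Both conclusions contradict (H1).
\end{proof}

\begin{Rem}
The NP-hardness in a) is the assertion of \cite[Theorem 4.9]{DHKV}. The equations of that reduction give $u(y_{i+1})=L-h^2/u(y_i)$ with $h=L/3$ and $u(y_0)>2L/3$. The distances between consecutive $y_i$ therefore decrease geometrically, so those coordinates, as written, do not have polynomially bounded numerators and denominators. Step 2 supplies such coordinates.
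\end{Rem}

\subsection{Proofs of Statement 1 and Statement 2}\label{sec:st}

\begin{lemma}\label{lem:sep}
We have $y_i-x_i\ge1/2$, $y_i<x_{i+1}$ and $\ell(x_i,y_i)=2h+2+s_i\le L$. No tour of length at most $L$ meets two segments of $\alpha_S$.
\end{lemma}

\begin{proof}
We have $u(x_i)=h+7i+49i^2/(h-7i)$ and $h-7i\ge49N^2$. Therefore
\[
h+7i<u(x_i)\le h+7i+1,\qquad h+7i+2\le u(y_i)\le h+7i+3 .
\]
The first two claims follow because $u$ is increasing and $2$-Lipschitz. The third is immediate from Step 2. A tour that meets two segments contains some interval $[y_i,x_{i+1}]$. Its length is at least
\[
v(y_i)+u(x_{i+1})\ge 2h-u(y_i)+u(x_{i+1})>2h+4>L. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $C_i\subseteq[x_i,y_i]$ be nonempty for $i=1,\dots,N$. If $k$ drones cover these sets with makespan less than $cL+1$, then each drone flies exactly $c$ tours, and the $N$ tours contain the $N$ sets, one each.
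\end{lemma}

\begin{proof}
Any $c+1$ tours have total length at least $2h(c+1)=cL+2h-3c\ge cL+1$. So each drone flies at most $c$ tours, and there are at most $N$ in all. Each set must be met, and no tour meets two of them. Hence there are exactly $N$ tours, and each set is met, and thus covered, by just one.
\end{proof}

\begin{proof}[Proof of Statement 1]
Lemma~\ref{lem:sep} gives $m=N$. Sharing the tours $[x_i,y_i]$ according to an optimal partition gives makespan $c(2h+2)+\mu\le cL$. By Lemma~\ref{lem:count}, an optimal solution defines a balanced partition. If its largest group sum is $\mu'$, the makespan is at least $c(2h+2)+\mu'$. So $\mu'=\mu$.
\end{proof}

\begin{proof}[Proof of Statement 2]
Undo the scaling of Step 4, and let $C_i$ be what remains of $[x_i,y_i]$. Its convex hull has positive length, because $2/Q<1/2$. The tour over this hull has length between $2h+2+s_i-4/Q$ and $2h+2+s_i$. Thus $m=N$ and $\OPT\le c(2h+2)+\mu\le cL$.

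As $L\le115N^2$, we have $\eps_0cL<1/(2A)$. The given solution therefore has makespan less than $c(2h+2)+\mu+1/(2A)$, which is less than $cL+1$. By Lemma~\ref{lem:count} it defines a balanced partition, with largest sum $\mu'$. Its makespan is at least $c(2h+2)+\mu'-4c/Q$, and $4c/Q=1/(2A)$. Hence $\mu'<\mu+1/A$. Both sums are multiples of $1/A$, so $\mu'=\mu$.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}

We begin with a normalization. Let $\rho=h+\max_{x\in\alpha}|x|$. By \eqref{eq:basic}, $\OPT\ge2\max_{x\in\alpha}d(x)\ge\rho$. Tours can be trimmed to the convex hull of $\alpha$, and then have length at most $4\rho$. So we may replace $L$ by $\min(L,4\rho)$ and rescale to obtain
\[
L=1,\qquad 2h<1,\qquad 1/4\le\OPT\le m .
\]
We assume that $1/\eps$ is an integer, at least $3$. It is enough to achieve a factor $1+O(\eps)$.

\subsection{A scheme for a fixed number of drones}

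Rounding the endpoints of tours could violate the range. We round upper bounds on their lengths instead, and compute the endpoints exactly.

A \emph{budget} is a multiple of $\eps$ in $[2h,1]$. A multiset of budgets \emph{suffices} if $\alpha$ can be covered by tours that are matched to distinct members of it, with no tour longer than its budget. A \emph{plan} shares a sufficient multiset among the drones. Its \emph{value} is the largest total given to one drone.

\begin{lemma}\label{lem:round}
There is a plan of value at most $\min\{m,(1+6\eps)\OPT\}$.
\end{lemma}

\begin{proof}
Giving $m$ budgets equal to $1$ to one drone yields value $m$. In a reduced solution each drone flies at most $2\,\OPT+1\le6\,\OPT$ tours. Round their lengths up to multiples of $\eps$.
\end{proof}

The \emph{sweep} processes a sequence of budgets. It maintains a \emph{frontier} $x$, initially $\min\alpha$, such that $\alpha\cap(-\infty,x)$ is covered. Given a budget $w$, it flies the tour $[x,y]$ with the largest $y$ such that $\ell(x,y)\le w$. If there is no such tour, it flies nothing and puts $y=x$. The new frontier is
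\[
F_w(x)=\inf\bigl(\alpha\cap(y,\infty)\bigr),
\]
with $\inf\emptyset=\infty$ and $F_w(\infty)=\infty$. A finite frontier is always the left end of an interval of positive length in $\alpha$, so it does not move when nothing is flown. Since shrinking a tour shortens it, $F_w$ is nondecreasing.

\begin{lemma}\label{lem:sweep}
A multiset suffices if and only if the sweep reaches $\infty$ for some ordering of it.
\end{lemma}

\begin{proof}
A sweep that reaches $\infty$ produces a cover. Conversely, fix a cover. We order the budgets so that every tour whose budget has been used ends at or before the frontier. At a finite frontier $x$, some tour $[a,b]$ of the cover has $a\le x<b$. Its budget is unused and is at least $\ell(x,b)$. Using it moves the frontier to $b$ or beyond. There are finitely many tours, so the frontier becomes $\infty$.
\end{proof}

In particular, the sweep with all budgets equal to $1$ computes $m$.

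\begin{Rem}\label{rem:exact}
The sweep can be carried out exactly on a Turing machine. A step computes $u(y)=w-h^2/u(x)$. After $p$ steps, the $u$-value of the frontier is the image of $u(e)$, for some endpoint $e$, under a composition of at most $p$ rational M\"obius maps. It lies in the field $\mathbb Q(d(e))$, of degree at most $2$. Multiplying the $2\times2$ matrices shows that its bit length is polynomial in $p$ and the bit lengths of the input and budgets. Two such numbers can be compared in polynomial time by squaring.
\end{Rem}

\begin{theorem}\label{thm:fixed}
The $k$-Min-Makespan problem has a scheme that runs in time $(\sz/\eps)^{O(k)}$.
\end{theorem}

\begin{proof}
Let $t$ be a vector of $k$ multiples of $\eps$ in $[0,m]$. Let $\Phi(t)$ be the farthest frontier reached by a sequence of budgets that can be shared so that drone $j$ receives at most $t_j$. By monotonicity, $\Phi(t)$ is the maximum of $\min\alpha$ and the values $F_w(\Phi(t-we_j))$, over all drones $j$ and budgets $w\le t_j$. Here $e_j$ is the $j$-th unit vector. Compute these $(m/\eps+1)^k$ values, and choose $t$ with $\Phi(t)=\infty$ and the smallest maximum entry. Lemmas~\ref{lem:round} and~\ref{lem:sweep} give the guarantee.
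\end{proof}

This is consistent with Theorem~\ref{thm:main}\,a), because sums of fractions with small denominators can be exponentially close. The same happens for the rational knapsack problem~\cite{Woj}.

\subsection{A scheme for any number of drones}

Put
\[
\sigma=1-2h,\qquad \kappa=\lfloor\sigma/\eps\rfloor,\qquad
\nu=2\bigl\lceil2\sigma^{-1/2}\ln(1/\eps)\bigr\rceil .
\]
Call a budget \emph{short} if it is less than $1$. Short budgets take $\kappa$ different values. By \eqref{eq:basic}, a tour with a short budget lies in the \emph{core} $J=\{x:2d(x)\le1-\eps\}$.

\begin{lemma}\label{lem:core}
The core can be covered by $\nu$ tours of length at most $1$.
\end{lemma}

\begin{proof}
Let $\omega=\sqrt{1/4-h^2}$. Then $d(\omega)=1/2$ and $\sqrt\sigma/2\le\omega\le1/2$. For $0\le x\le\omega$,
\[
1-2d(x)=\frac{4(\omega^2-x^2)}{1+2d(x)}\ge2\omega(\omega-x).
\]
Put $z_i=\omega-\omega(1-\omega)^i$, so that $z_0=0$ and $z_{i+1}-z_i=\omega(\omega-z_i)$. By \eqref{eq:basic}, $\ell(z_i,z_{i+1})\le1$. Also $\omega-z_{\nu/2}\le\frac12e^{-\omega\nu/2}\le\eps/2$. Since $d$ is $1$-Lipschitz, each $x\in J$ has $|x|\le\omega-\eps/2$. The first $\nu/2$ of these tours and their mirror images therefore cover $J$.
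\end{proof}

The next lemma is the key step. Its bound does not depend on $k$, $m$ or $n$.

\begin{lemma}\label{lem:struct}
Let $T$ be a multiple of $\eps$, and write $T=q+r$ with $q=\lfloor T\rfloor$. If there is a plan of value at most $T$, then there is one in which at most $3\nu$ budgets differ from both $1$ and $r$, and each drone has at most $2q+1$ budgets.
\end{lemma}

\begin{proof}
Take a plan of value at most $T$ with the fewest budgets. Any two budgets of one drone add up to more than $1$. Otherwise we could merge their tours and replace them by their sum. Let drone $j$ have $q-\Delta_j$ budgets equal to $1$, where $\Delta_j\ge0$.

Suppose that $\sum_j\Delta_j\ge\nu$. Delete all short budgets. Only points of the core become uncovered, so by Lemma~\ref{lem:core} it is enough to add $\nu$ budgets equal to $1$. Give at most $\Delta_j$ of them to drone $j$. Now every budget equals $1$, and each drone has at most $q$ of them.

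Suppose instead that $\sum_j\Delta_j<\nu$. The short budgets of drone $j$ add up to at most $\Delta_j+r<\Delta_j+1$. They cannot contain $\Delta_j+1$ disjoint pairs, so there are at most $2\Delta_j+1$ of them. In particular, the drone has at most $2q+1$ budgets. If $\Delta_j=0$, it has at most one short budget. That budget is at most $r$, and we raise it to $r$. If $\Delta_j\ge1$, it has at most $3\Delta_j$ short budgets. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:many}
With $k$ as part of the input, the $k$-Min-Makespan problem has a scheme that runs in time $2^{O(\eps^{-1/3}\log^{5/3}(1/\eps))}\poly(\sz)$. In particular, for every $\delta>0$, the factor $1+(\log n)^{-3+\delta}$ is achievable in time $\poly(\sz)$.
\end{theorem}

\begin{proof}
Suppose first that $k\ge m+1/\eps$. Take the $m$ tours of the sweep with unit budgets, trim them to the convex hull of $\alpha$, and cut them at the multiples of $\eps$. The hull lies in $(-1/2,1/2)$, so there are at most $m+1/\eps$ pieces. By \eqref{eq:basic}, the tour over each piece has length at most $\OPT+2\eps\le(1+8\eps)\OPT$. Give each piece to a different drone.

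Now let $k<m+1/\eps$. For each multiple $T\le m$ of $\eps$, we find a plan of value at most $T$ if one exists. By Lemma~\ref{lem:round}, this is enough. Let $r=T-\lfloor T\rfloor$. A \emph{profile} is a multiset of budgets with at most $k(2m+1)$ copies of each of $1$ and $r$, and at most $3\nu$ other members. By Lemma~\ref{lem:struct} we need only consider plans whose budgets form a profile.

The number of profiles is at most
\[
\bigl(k(2m+1)+1\bigr)^2\binom{3\nu+\kappa}{\kappa}.
\]
The binomial coefficient is $1$ if $\kappa=0$. Otherwise $\sigma\ge\eps$, so $3\nu+\kappa=O(1/\eps)$. The coefficient is at most $(3\nu+\kappa)^{\min(3\nu,\kappa)}$, and
\[
\min(3\nu,\kappa)\le(9\nu^2\kappa)^{1/3}
=O\Bigl(\Bigl(\frac{\log^2(1/\eps)}{\sigma}\cdot\frac{\sigma}{\eps}\Bigr)^{1/3}\Bigr)
=O\bigl(\eps^{-1/3}\log^{2/3}(1/\eps)\bigr).
\]
So the number of profiles, and also its square, is within the stated time bound.

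Every submultiset of a profile is a profile. For a profile $X$, let $\Phi(X)$ be the farthest frontier over all orderings of $X$. Let $\Psi(X)$ be the least number of drones that can share $X$ with totals at most $T$, or $\infty$ if this is impossible. Then $\Phi(\emptyset)=\min\alpha$, $\Psi(\emptyset)=0$, and
\[
\Phi(X)=\max_{w\in X}F_w\bigl(\Phi(X-\{w\})\bigr),\qquad
\Psi(X)=1+\min_{\emptyset\ne Y\subseteq X,\ \sum Y\le T}\Psi(X-Y).
\]
Compute both tables. By Lemmas~\ref{lem:sweep} and~\ref{lem:struct}, a plan of value at most $T$ exists if and only if some profile has $\Phi(X)=\infty$ and $\Psi(X)\le k$. Backtracking in the tables gives the tours and their drones.
\end{proof}

\subsection{An improved scheme for two drones}

To reach a nearly linear dependence on $1/\eps$, we look more closely at a reduced solution. No tour in it can be shrunk or deleted. So its tours are intervals of positive length, with disjoint interiors and with endpoints in $\alpha$. A \emph{block} is a maximal run of tours in which each begins where the previous one ends. A block covers exactly the convex hull of a run of consecutive segments, so there are at most $n$ blocks.

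\begin{lemma}\label{lem:block}
In a block of a reduced solution, each drone has at most two tours of length less than $1$.
\end{lemma}

\begin{proof}
Suppose that a drone has three such tours $t_1,t_2,t_3$, from left to right. The right end of $t_2$ is positive or its left end is negative. By symmetry assume the former. Let $0<z_0<\dots<z_j$ be the tour endpoints from the right end of $t_2$ to the left end of $t_3$.

Move $z_0$ to the left so that $u(z_0)$ decreases by a small $\delta_0>0$. Since $u+v=2d$ also decreases, $v(z_0)$ increases by some $\delta_1<\delta_0$. Move $z_1$ so that $u(z_1)$ decreases by $\delta_1$, which restores the length of $[z_0,z_1]$. Continue in this way up to $z_j$.

The tours between $t_2$ and $t_3$ keep their lengths. The tour $t_2$ loses $\delta_0$, and $t_3$ gains $\delta_{j+1}<\delta_0$. For small $\delta_0$, the block covers the same interval and $t_3$ is still shorter than $1$. One load has decreased and no load has increased, so the solution was not reduced.
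\end{proof}

Let $k=2$. A \emph{pattern} $\theta$ specifies
\begin{itemize}
\item a run of consecutive segments, with convex hull $[a,b]$, and a number $p\le4m+2$ of tours;
\item a set $E\subseteq\{1,\dots,p\}$ of at most four \emph{free} indices, and a drone for each of them;
\item how many of the other indices belong to each drone.
\end{itemize}
There are $\poly(n,m)$ patterns. Let $W_\theta$ be the set of $w\in\mathbb R^E$ for which there are positive numbers $U_0,\dots,U_p$ with $U_0=u(a)$, $U_p\ge u(b)$ and
\begin{equation}\label{eq:W}
U_t+\frac{h^2}{U_{t-1}}\le
\begin{cases}\min(1,w_t)&\text{if } t\in E,\\ 1&\text{otherwise,}\end{cases}
\qquad t=1,\dots,p .
\end{equation}
The set $W_\theta$ is closed and convex, since $h^2/U$ is convex and the $U_t$ range over a compact set. Increasing a coordinate of one of its points, or lowering to $1$ a coordinate that exceeds $1$, keeps the point in $W_\theta$.

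Taking equality in \eqref{eq:W} for $t=1,2,\dots$ gives the largest possible $U_t$. So membership of a rational $w$ can be tested exactly, as in Remark~\ref{rem:exact}. If $w\in W_\theta$, put $z_t=u^{-1}(U_t)$. The tours $[z_{t-1},z_t]$ with $z_{t-1}<z_t$ cover $[a,b]$, and their lengths are the left sides of \eqref{eq:W}.

Define an affine map $P=(P_1,P_2)$ by charging each drone $w_t$ for each of its free indices and $1$ for each of its other indices. The tours just constructed have loads at most $P(w)$. Conversely, by Remark~\ref{rem:red} and Lemma~\ref{lem:block}, the two loads within any block of a reduced solution equal $P(w)$ for some pattern $\theta$ and some $w\in W_\theta\cap[0,1]^E$.

\begin{lemma}\label{lem:poly}
Let $1/\eta$ be a positive integer. In time $\eta^{-1}\poly(\sz,\log(1/\eta))$ one can either find that $W_\theta$ is empty or compute a convex polygonal region $H_\theta\subset\mathbb R^2$, closed under increasing coordinates, such that:
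\begin{itemize}
\item[a)] for each rational point of $H_\theta$, one can compute tours that cover $[a,b]$ with loads at most that point;
\item[b)] $P(w)+(3\eta,3\eta)\in H_\theta$ for all $w\in W_\theta\cap[0,1]^E$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $W_\theta$ is nonempty exactly when it contains $\mathbf 1=(1,\dots,1)$. Assume that it does. For $\lambda\in[0,1]$, let $\varphi_\lambda=\lambda P_1+(1-\lambda)P_2$. For each $\lambda\in\{0,\eta,\dots,1\}$ we compute a rational $w^\lambda\in W_\theta\cap[0,1]^E$ that minimizes $\varphi_\lambda$ over $W_\theta$ up to an error $\eta$. This is trivial if $E$ is empty.

Otherwise we use the following theorem \cite[Section 4.3]{GLS}. Suppose a convex body is given by a membership oracle, an inner ball and an outer ball. Given a linear function and $\tau>0$, one can find in oracle-polynomial time a rational point within distance $\tau$ of the body whose value exceeds by at most $\tau$ the value at the centre of any $\tau$-ball in the body.

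Apply this with $\tau=\eta/9$ to $W_\theta\cap[0,3]^E$, which contains $[1,3]^E$. If $w^*\in[0,1]^E$ is a minimizer, the body contains the $\tau$-ball about $w^*+\tau\mathbf 1$. Add $\tau\mathbf 1$ to the point returned, which puts it in $W_\theta$, and cap its coordinates at $1$. The error is at most $4\tau+\tau+4\tau=\eta$.

Let $H_\theta$ be the convex hull of the points $P(w^\lambda)$ plus the nonnegative quadrant. Part a) follows from the convexity of $W_\theta$. If b) fails for some $w$, then by separation there is $\lambda'\in[0,1]$ such that $\varphi_{\lambda'}(w^\lambda)-\varphi_{\lambda'}(w)>3\eta$ for every grid value $\lambda$. Choose $\lambda$ within $\eta/2$ of $\lambda'$. Since $\|P(w^\lambda)-P(w)\|_1\le4$,
\[
\varphi_{\lambda'}(w^\lambda)-\varphi_{\lambda'}(w)\le\varphi_\lambda(w^\lambda)-\varphi_\lambda(w)+2\eta\le3\eta,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:two}
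The $2$-Min-Makespan problem has a scheme that runs in time $\eps^{-1}\poly(\sz,\log(1/\eps))$.
\end{theorem}

\begin{proof}
Put $\eta=\eps/n$ and $K=m/\eta+4n$. For each pattern with $W_\theta\neq\emptyset$ and each integer $0\le t\le K$, let
\[
g_\theta(t)=\min\{y:(t\eta,y)\in H_\theta\}.
\]
This sequence is infinite below some index, and is finite and convex from there on. For integers $0\le s\le K$, set $G_0(s)=0$ and
\[
G_j(s)=\min_{i<j}\ \min_{\theta}\ \min_{0\le s'\le s}\ \bigl(G_i(s')+g_\theta(s-s')\bigr),
\]
where $\theta$ ranges over the patterns for segments $i+1,\dots,j$. By Lemma~\ref{lem:poly}\,a), a finite value $G_n(s)$ gives a solution with loads at most $s\eta$ and $G_n(s)$. We return the solution for the $s$ that minimizes $\max\{s\eta,G_n(s)\}$.

Consider a block of a reduced solution, with pattern $\theta$ and loads $(\ell_1,\ell_2)$. By Lemma~\ref{lem:poly}\,b), the integer $t=\lceil\ell_1/\eta\rceil+3$ satisfies $t\eta\le\ell_1+4\eta$ and $g_\theta(t)\le\ell_2+3\eta$. Adding over the at most $n$ blocks gives an $s\le K$ with
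\[
\max\{s\eta,G_n(s)\}\le\OPT+4\eps\le(1+16\eps)\OPT .
\]

It remains to evaluate the recurrence quickly. Fix $\theta$ and write $g=g_\theta$. For $s_1<s_2$ and $s_1'<s_2'$ with $g(s_1-s_2')$ finite, convexity gives
\[
g(s_1-s_1')+g(s_2-s_2')\le g(s_1-s_2')+g(s_2-s_1').
\]
Hence the least minimizing $s'$ is nondecreasing in $s$, on the final interval of values $s$ for which the minimum is finite. Solving the middle value of $s$ and recursing on both sides finds all the minima with $O(K\log K)$ operations, as in \cite{SMAWK}. There are $\poly(n,m)$ patterns and $K=O(mn/\eps)$. Each finite table entry is a sum of at most $n$ rationals of bit length $\poly(\sz,\log(1/\eps))$. The time bound follows.
\end{proof}

\section{Conclusions and future research}\label{sec:con}

The makespan of a team of drones that inspects collinear segments can be approximated to any accuracy without extra range. Under SETH and ETH respectively, the best dependence on the accuracy is $\eps^{-1\pm o(1)}$ for two drones and $2^{\eps^{-1/3\pm o(1)}}$ for an arbitrary team. We have not tried to optimize the polynomial factors, and the schemes have not been implemented.

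Three questions remain. Theorem~\ref{thm:main}\,a) uses many different denominators, and we do not know whether the exact two-drone problem is NP-hard with polynomially bounded \emph{integer} data. For fixed $k\ge3$, the exponent of $1/\eps$ is known only up to a constant factor. Finally, Lemma~\ref{lem:struct} relies on merging two tours into one and on covering the core with few tours. It would be useful to know what remains of it for several parallel lines or several bases.

\end{document}
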